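# Minimax rates for misspecified semi-supervised regression with Parzen weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares weighted by a Parzen estimate of the input density $p$ aims at the projection of the regression function onto the hypothesis space in $L^2(p^2dx)$. We determine how well this projection can be learned from $N$ inputs in $\mathbb R^d$, of which $m$ are labeled. We assume bounded outputs, a $\tau$-Hölder density ($\tau\le1$) with a decay condition at the boundary, and a source condition of order $0<r\le1$ on the projection. In the worst case over bounded Mercer kernels, the minimax squared error is of order

$$m^{-\frac{2r}{2r+1}}+(mN)^{-\frac{2r\tau}{(2r+1)\tau+rd}}+N^{-\frac{8r\tau}{2\tau+d}},$$

up to a logarithmic factor in the single case $d(1-2r)=4r\tau$. For $r\ge1/2$ the algorithm of Lv and Feng attains this rate if its window is nonnegative and vanishes on the diagonal, whereas the usual positive windows can lose a power of $m$. For $r<1/2$ the rate is attained by a convex scheme that uses smaller bandwidths for larger predictions.

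*Keywords:* Semi-supervised learning; Parzen windows; Misspecification; Minimax lower bounds; Reproducing kernel Hilbert spaces

## 1. Introduction

Unlabeled inputs describe only the marginal distribution, so their value depends on how the learning problem is tied to that distribution. A familiar tie is smoothness of the target in a density-sensitive metric [1]; see [7] for a general discussion. Another tie arises when the density enters the loss.

Lv and Feng [11] proposed an algorithm of the second kind. It weights each squared residual by a Parzen estimate of the density, so that accuracy is sought where inputs are frequent. They analysed it when the regression function satisfies a source condition, and stated a learning rate that does not depend on the number of unlabeled points. They gave no lower bound.

Weights matter most when the model is misspecified, since they then determine the limit of the algorithm. This was shown by Shimodaira [16] for parametric models and by Gogolashvili et al. [6] for kernel ridge regression with a given weight function. Under covariate shift, Ma, Pathak and Wainwright [12] obtained optimal rates for well-specified models. Liu et al. [10] recently allowed estimated weights and gave sufficient unlabeled sample sizes, again for well-specified models. Here we allow misspecification in the density-weighted problem of [11] and prove matching upper and lower bounds in both sample sizes.

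**Definition 1.** A *window* is a continuous function $\Phi:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ such that $\int\Phi(x,t)\,dt=1$ for every $x$ and $\Phi(x,t)\le c_q(1+|x-t|)^{-q}$ for some $c_q>0$ and $q>d+2$. It is *hollow* if $\Phi(x,x)=0$ for all $x$. We write $W_\sigma(x,t)=\sigma^{-d}\Phi(x/\sigma,t/\sigma)$.

These are the nonnegative basic window functions of [11]. A suitable multiple of $|x-t|^2e^{-|x-t|^2}$ is a hollow window.

Let $X\subset\mathbb R^d$ be compact with nonempty interior. Let $\rho$ be a distribution on $X\times[-1,1]$ with regression function $f_\rho$ and marginal $\rho_X=p\,dx$. We observe independent pairs $(x_i,y_i)_{i\le m}$ from $\rho$ and $n$ further independent inputs $x_{m+1},\dots,x_N$ from $\rho_X$, where $N=m+n$. Let $K$ be a Mercer kernel with $K(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H_K$, so that $\|f\|_\infty\le\|f\|_K$. The algorithm of [11] is

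$$f^\sigma_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1{mN}\sum_{i=1}^m\sum_{j=1}^NW_\sigma(x_i,x_j)\,(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

The measure associated with this scheme is $d\nu=p^2dx$, which we leave unnormalized. Let $\|\cdot\|_\nu$ be the norm of $L^2_\nu$ and let $L_Kf=\int K(\cdot,x)f(x)\,d\nu(x)$. Let $f_{\mathcal H}$ be the orthogonal projection of $f_\rho$ onto the closure of $\mathcal H_K$ in $L^2_\nu$. For $f\in\mathcal H_K$, the quantity $\|f-f_{\mathcal H}\|_\nu^2$ is exactly the excess of the density-weighted risk $\int p(x)(f(x)-y)^2d\rho$ over its infimum on $\mathcal H_K$.

**Assumption 1** (as in [11]). For some $0<\tau\le1$ and $c_p>0$, we have $p\le c_p$ and $|p(x)-p(t)|\le c_p|x-t|^\tau$ on $X$, and

$$\rho_X\{x:\operatorname{dist}(x,\mathbb R^d\setminus X)\le t\}\le c_p^2t^{2\tau}\qquad\text{for all }t>0.$$

**Assumption 2.** For some $0<r\le1$, we have $f_{\mathcal H}=L_K^rg$ with $\|g\|_\nu\le1$.

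Up to the normalization of $g$, Assumption 2 is weaker than the hypothesis of [11], which also forces $f_{\mathcal H}=f_\rho$. Let $\mathcal P_K$ be the class of distributions satisfying both assumptions. The capacity independent minimax error is

$$\mathcal R(m,n)=\sup_K\ \inf_{\hat f}\ \sup_{\rho\in\mathcal P_K}\mathbb E\|\hat f-f_{\mathcal H}\|_\nu^2,$$

where $\hat f$ ranges over all estimators, with values in $\mathcal H_K$ or not. Put $s=d/\tau$ and

$$\mathcal E=m^{-\frac{2r}{2r+1}}+(mN)^{-\frac{2r}{1+2r+rs}}+N^{-\frac{8r}{2+s}}.\tag{1.2}$$

Throughout, $c_p$ is at least a constant depending on $X$ and $\tau$, which is needed only for the lower bounds. The letters $c,C$ denote positive constants depending only on $X,r,\tau,c_p$ and $\Phi$.

**Theorem 1.** *Let $0<r\le1$ and $s(1-2r)\ne4r$. For all $m\ge1$ and $n\ge0$,*

$$c\,\mathcal E\le\mathcal R(m,n)\le C\,\mathcal E.$$

*If $s(1-2r)=4r$, the lower bound is unchanged and the upper bound holds with an additional factor $(\log2m)^{s+2}$.*

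**Theorem 2.** *Let $1/2\le r\le1$ and let $m$ be sufficiently large.*

(i) *Let $\Phi$ be hollow and $N\le m^{1+s}$. Take $\lambda=A\mathcal E^{1/(2r)}$, with $A$ a sufficiently large constant, and $\sigma=\lambda^{r/\tau}$. Then $\mathbb E\|f^\sigma_{\mathbf z,\lambda}-f_{\mathcal H}\|_\nu^2\le CA^{2r}\mathcal E$ for every $K$ and every $\rho\in\mathcal P_K$.*

(ii) *Suppose instead that $\Phi(x,t)\ge c_0>0$ whenever $|x-t|\le c_0$, and let $K\equiv1$. Then for all deterministic $\lambda>0$ and $0<\sigma\le1$,*

$$\sup_{\rho\in\mathcal P_K}\mathbb E\|f^\sigma_{\mathbf z,\lambda}-f_{\mathcal H}\|_\nu^2\ge cN^{-2/s}.$$

Inputs beyond the first $m^{1+s}$ do not change the order of $\mathcal E$ and can be discarded. The bound in (ii) exceeds $\mathcal E$ by a power of $m$ whenever $N\le m^{rs/(2r+1)-\delta}$ with $\delta>0$. In that range the bandwidth in (i) satisfies $N\sigma^d\to0$. Thus the optimal rate is attained although a typical input has no other sample point within distance $\sigma$.

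Outside the exceptional case, Theorem 1 shows that the classical rate $m^{-2r/(2r+1)}$ of [5] is attainable exactly when

$$N\gtrsim m^{\max\{4rs,\;2+s\}/(8r+4)}.$$

Unlabeled data therefore improve the exponent if and only if $s>2+\min\{1/r,8r\}$. Each term of (1.2) can dominate. For example, let $r=1/3$, $\tau=1$, $d=10$ and $N=m^\kappa$. The minimax exponent is $2\kappa/9$ for $1\le\kappa\le3/2$, then $2(1+\kappa)/15$ for $3/2\le\kappa\le2$, and $2/5$ for $\kappa\ge2$.

The exponent stated in [11] for the squared error is $2r/(2r+2+s)$, which is $1/19$ in this example. Ours is always larger, even when $n=0$. The two statements differ in form, since that of [11] is a confidence bound in $L^2_{\rho_X}$. We use expectations and the space $L^2_\nu$, on which $L_K$ is self-adjoint. The two norms are equivalent when $p$ is bounded away from zero.

Several ingredients of the proofs are known. Removing the diagonal and undersmoothing are classical in the estimation of quadratic and density-weighted functionals [2,8,14]; see also [13]. Our leave-two-out argument adapts the stability method of [4,19]. Lower bounds based on random signs in small cells go back to [3,15], and [9] uses them for a nonparametric target. To our knowledge, the rate (1.2), the layered scheme of Section 2 and the example giving the third term are new.

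Section 2 defines the estimator. Sections 3 and 4 bound its sample error and its approximation error. Section 5 gives the lower bounds, and Section 6 completes the proofs of the theorems.

## 2. Semi-supervised algorithm with layered windows

When $r<1/2$, good approximations to $f_{\mathcal H}$ may take large values, and these values magnify the bias of the weights. We therefore split a prediction into dyadic layers and give each layer its own bandwidth. Only the lowest layer needs labels.

Fix an integer $\ell\ge0$. For $0\le k<\ell$ let $\pi_k$ be the projection of $\mathbb R$ onto $[-2^k,2^k]$. Put $\pi_{-1}=0$ and $\pi_\ell(t)=t$, and define

$$h_k=\pi_k-\pi_{k-1},\qquad H_k(t)=\int_0^th_k,\qquad 0\le k\le\ell.$$

Each $h_k$ is nondecreasing and 1-Lipschitz, and $\sum_kh_k(t)=t$. Moreover, $|h_k|\le2^k$ for $k<\ell$, and $|h_k(t)|\le(|t|-2^{k-1})_+$ for $k\ge1$.

Let $\Phi$ be hollow. Put $m_0=m$ and $m_k=N$ for $k\ge1$, and set

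$$c_{ijk}=\frac{\mathbf 1\{i\le m_k\}}{m_kN}\,W_{\sigma_k}(x_i,x_j),\qquad F_{ij}(f)=\sum_{k=0}^\ell c_{ijk}H_k(f(x_i))-c_{ij0}\,y_if(x_i).$$

The last term is absent for $i>m$. With $F=\sum_{i\ne j}F_{ij}$, our estimator is

$$\hat f=\arg\min_{f\in\mathcal H_K}\Big\{F(f)+\frac\lambda2\|f\|_K^2\Big\}.\tag{2.1}$$

This is a strongly convex problem. For $\ell=0$ it coincides with (1.1).

We now choose the parameters. Assume $N\le m^{1+s}$ and $s(1-2r)\ne4r$; the exceptional case is treated in Section 6. Let $\lambda=A\mathcal E^{1/(2r)}$ with $A\ge1$. Then

$$\min\{m\lambda^{1+2r},\ mN\lambda^{1+2r+rs},\ N^2\lambda^{1+s/2}\}\ge A.\tag{2.2}$$

The constants $C$ below do not depend on $A$. We take $m$ large depending on $A$, so that in particular $1/m\le\lambda<1$. The bandwidths are given by

$$\sigma_k^\tau=\lambda^r2^{-k}e_k.$$

If $r\ge1/2$, take $\ell=0$ and $e_0=1$. If $r<1/2$, put $s_*=4r/(1-2r)$ and take

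$$\ell=\lceil\log_2\lambda^{r-1/2}\rceil,\qquad e_k=2^{-\eta\min\{k,\ell-k\}},\qquad\eta=\tfrac12\min\{1,|s-s_*|/s\}.$$

In both cases,

$$e_k\le1,\qquad\sum_ke_k\le C,\qquad\sigma_\ell^\tau\le\sqrt\lambda,\qquad\sigma_k^\tau\ge c/m.\tag{2.3}$$

We shall often use the bounds $W_\sigma\le c_q\sigma^{-d}$ and $\int W_\sigma(x,t)\,dx\le C$. Define the mean weights

$$w_k(x)=\frac{N-1}N\int_XW_{\sigma_k}(x,t)p(t)\,dt\le c_p,$$

and let $\|\cdot\|_2$ be the norm of $L^2(X,dx)$.

**Lemma 1.** *We have $\|w_k-p\|_2\le C\sigma_k^\tau$.*

*Proof.* By (2.3), the factor $(N-1)/N$ contributes at most $C/N\le C\sigma_k^\tau$. Write $\sigma=\sigma_k$ and $\delta(x)=\operatorname{dist}(x,\mathbb R^d\setminus X)$. The Hölder condition and the decay of $\Phi$ give

$$\Big|\int_XW_\sigma(x,t)p(t)\,dt-p(x)\Big|\le C\sigma^\tau+Cp(x)\,(1+\delta(x)/\sigma)^{-2}.$$

By the boundary condition,

$$\int_Xp^2(1+\delta/\sigma)^{-4}dx\le4c_p\int_0^\infty(1+t)^{-5}\rho_X\{\delta\le\sigma t\}\,dt\le C\sigma^{2\tau}.\qquad\square$$

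For $\mu>0$, let $f_\mu\in\mathcal H_K$ minimize $\|f-f_\rho\|_\nu^2+\mu\|f\|_K^2$. Then $f_\mu=(L_K+\mu)^{-1}L_Kf_{\mathcal H}$ in $L^2_\nu$. Since $\|L_K\|\le c_p$, the spectral theorem gives, as in [17],

$$\|f_\mu-f_{\mathcal H}\|_\nu\le\mu^r,\qquad\|f_\mu\|_K\le\begin{cases}\mu^{r-1/2},&r<1/2,\\ C,&r\ge1/2.\end{cases}\tag{2.4}$$

Put $\psi_0=1+|h_0(f_\lambda)|$ and $\omega_0=1$. For $1\le k\le\ell$, put $\psi_k=|h_k(f_\lambda)|$ and $\omega_k=2^{-ks_*/2}$.

**Lemma 2.** *We have $\|\psi_k\|_\infty\le C2^k$ and $I_k:=\int\psi_k^2w_kp\,dx\le C\omega_k^2$.*

*Proof.* The first bound follows from $|h_k|\le2^k$ when $k<\ell$, and from (2.4) when $k=\ell$. It gives the second bound for $k=0$.

For $k\ge1$, define $\mu$ by $\mu^{r-1/2}=2^{k-1}$. Then $\mu\ge\lambda$ and $\mu^r\le C\omega_k$. Since $\|f_\mu\|_\infty\le2^{k-1}$, we have $\psi_k\le|f_\lambda-f_\mu|$, and hence $\|\psi_k\|_\nu\le2\mu^r$. By Lemma 1,

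$$I_k\le\|\psi_k\|_\nu^2+\|\psi_k\|_\nu\|\psi_k\|_\infty\|w_k-p\|_2\le C\mu^{2r}+C\mu^r\lambda^r\le C\omega_k^2.\qquad\square$$

## 3. Sample error estimate

Set $a_{ij}=\sum_kc_{ijk}$ and

$$\Delta_i=\sum_{j\ne i}(a_{ij}+a_{ji}),\qquad\gamma_i(f)=\sum_{j\ne i}\big(\|\nabla F_{ij}(f)\|_K+\|\nabla F_{ji}(f)\|_K\big).$$

These quantities measure the influence of the $i$th observation on the curvature and on the gradient of $F$.

**Proposition 1.** *We have $\Gamma:=\sum_i\mathbb E\gamma_i(f_\lambda)^2\le C\lambda^{1+2r}$ and $\mathbb E\Delta_i\le C\lambda$. Given $\beta>0$, if $A$ and then $m$ are large enough, the event $\Omega=\{\max_i\Delta_i\le\lambda\}$ has probability at least $1-m^{-\beta}$.*

*Proof.* Since $\|\nabla F_{ij}(f_\lambda)\|_K\le\sum_kc_{ijk}\psi_k(x_i)$, we have $\gamma_i(f_\lambda)\le\sum_k(R_{ik}+R'_{ik})$, where

$$R_{ik}=\sum_{j\ne i}c_{ijk}\psi_k(x_i),\qquad R'_{ik}=\sum_{j\ne i}c_{jik}\psi_k(x_j).$$

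Given $x_i$, each of these is a sum of independent terms. Its conditional second moment is at most the sum of the second moments of the terms plus its squared conditional mean.

After taking expectations and summing over $i$, the second moments of the terms contribute at most $CI_k/(m_kN\sigma_k^d)$. The conditional mean of $R_{ik}$ is $\mathbf 1\{i\le m_k\}w_k(x_i)\psi_k(x_i)/m_k$, which contributes at most $c_pI_k/m_k$. The conditional mean of $R'_{ik}$ is at most $N^{-1}\int W_{\sigma_k}(x,x_i)\psi_k(x)p(x)\,dx$, which contributes at most $CI_k/N$ by the Cauchy–Schwarz inequality. Minkowski's inequality and Lemma 2 now give

$$\Gamma^{1/2}\le C\sum_{k=0}^\ell\omega_k\Big(\frac1{m_k}+\frac1{m_kN\sigma_k^d}\Big)^{1/2}.\tag{3.1}$$

For $k\ge1$ we have $\omega_k^2\sigma_k^{-d}=\lambda^{-rs}2^{k(s-s_*)}e_k^{-s}$. By the choice of $\eta$,

$$2^{k(s-s_*)}e_k^{-s}\le\begin{cases}2^{-k(s_*-s)/2},&s<s_*,\\ 2^{\ell(s-s_*)}\,2^{-(\ell-k)(s-s_*)/2},&s>s_*.\end{cases}$$

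In the second case, $\lambda^{-rs}2^{\ell(s-s_*)}\le C\lambda^{2r-s/2}$. Summing the geometric series and using (2.2), we obtain

$$\Gamma\le C\Big(\frac1m+\frac1{mN\lambda^{rs}}+\frac{\lambda^{2r}}{N^2\lambda^{s/2}}\Big)\le C\lambda^{1+2r}.$$

Next, given $x_i$, the variable $\Delta_i$ is a sum of independent terms in $[0,M]$, where

$$M=2c_q\sum_k\frac1{m_kN\sigma_k^d}\le C\Big(\frac1{mN\lambda^{rs}}+\frac1{N^2\lambda^{s/2}}\Big)\le\frac{C\lambda}A.\tag{3.2}$$

Here we used $\sum_k2^{ks}e_k^{-s}\le C2^{\ell s}$, which holds because $\eta\le1/2$. The conditional mean of $\Delta_i$ is at most $C(\ell+1)/m\le C\lambda^{1+r}$.

A sum $S$ of independent $[0,M]$-valued variables satisfies Chernoff's bound $\mathbb P(S\ge t)\le(e\,\mathbb ES/t)^{t/M}$. Hence $\mathbb P(\Delta_i>\lambda)\le(C\lambda^r)^{A/C}$ once $C\lambda^r\le1$. For large $m$ we have $C\lambda^r\le m^{-c}$. A union bound over $N\le m^{1+s}$ indices completes the proof. $\square$

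To compare empirical and mean curvature, define

$$B_k(t;x)=H_k(t)-H_k(f_\lambda(x))-h_k(f_\lambda(x))\,(t-f_\lambda(x)).$$

As a function of $t$, this is nonnegative and has a 1-Lipschitz derivative. Therefore

$$B_k'(t;x)^2\le2B_k(t;x),\qquad B_k(t';x)\le2B_k(t;x)+(t-t')^2.\tag{3.3}$$

Put $\mathcal B_{ij}(f)=\sum_kc_{ijk}B_k(f(x_i);x_i)$ and $\mathcal B=\sum_{i\ne j}\mathcal B_{ij}$. A bar denotes expectation with $f$ held fixed, so that

$$\bar{\mathcal B}(f)=\sum_k\int B_k(f(x);x)\,w_k(x)p(x)\,dx.$$

**Proposition 2.** *If $A$ and then $m$ are large enough, then $\mathbb E\bar{\mathcal B}(\hat f)\le C\,\mathbb E\mathcal B(\hat f)+C\lambda^{2r}$.*

*Proof.* Let $\hat f^{ij}$ solve (2.1) after deleting from $F$ all pairs that contain $i$ or $j$. It is independent of these two observations, so $\mathbb E\bar{\mathcal B}_{ij}(\hat f^{ij})=\mathbb E\mathcal B_{ij}(\hat f^{ij})$. The reduced objective is $\lambda$-strongly convex, and its gradient at $\hat f$ is minus the sum of the deleted gradients. Thus

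$$\|\hat f-\hat f^{ij}\|_K\le\big(\gamma_i(\hat f)+\gamma_j(\hat f)\big)/\lambda.$$

Applying the second inequality of (3.3) twice gives

$$\mathbb E\bar{\mathcal B}_{ij}(\hat f)\le4\,\mathbb E\mathcal B_{ij}(\hat f)+\mathbb E\big[(2a_{ij}+\mathbb Ea_{ij})\|\hat f-\hat f^{ij}\|_K^2\big].$$

Summing over pairs, we obtain $\mathbb E\bar{\mathcal B}(\hat f)\le4\,\mathbb E\mathcal B(\hat f)+\mathbb EZ$, where

$$Z=\frac2{\lambda^2}\sum_i(2\Delta_i+\mathbb E\Delta_i)\,\gamma_i(\hat f)^2.$$

The first inequality of (3.3) and the Cauchy–Schwarz inequality give

$$\gamma_i(\hat f)\le\gamma_i(f_\lambda)+\Big(2\Delta_i\sum_{j\ne i}\big(\mathcal B_{ij}(\hat f)+\mathcal B_{ji}(\hat f)\big)\Big)^{1/2}.$$

On $\Omega$ it follows that $Z\le C\lambda^{-1}\sum_i\gamma_i(f_\lambda)^2+C\mathcal B(\hat f)$. By Proposition 1, $\mathbb E[Z\mathbf 1_\Omega]\le C\lambda^{2r}+C\,\mathbb E\mathcal B(\hat f)$.

Off $\Omega$ we use the deterministic bounds

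$$\sum_{i\ne j}a_{ij}\le c_q\sum_k\sigma_k^{-d},\qquad\|\hat f\|_K\le\frac{\|\nabla F(0)\|_K}\lambda\le\frac1\lambda\sum_{i\ne j}a_{ij},\qquad\gamma_i(\hat f)\le\Delta_i(1+\|\hat f\|_K).$$

By (2.3) and $\lambda\ge1/m$, they give $Z\le m^{\beta_0}$ for large $m$, with $\beta_0$ independent of $A$. Taking $\beta=\beta_0+1$ in Proposition 1 yields $\mathbb E[Z\mathbf 1_{\Omega^c}]\le1/m\le\lambda^{2r}$. $\square$

## 4. Approximation error estimate

It remains to control the effect of replacing $p$ by the mean weights $w_k$.

**Proposition 3.** *For every $u\in\mathcal H_K$,*

$$\big|\langle\mathbb E\nabla F(f_\lambda)+\lambda f_\lambda,u\rangle_K\big|\le C\lambda^r\|u\|_\nu,\tag{4.1}$$

$$\|u\|_\nu^2\le4\bar{\mathcal B}(f_\lambda+u)+C\lambda^{2r}+C\lambda\|u\|_K^2.\tag{4.2}$$

*Proof.* We have

$$\langle\mathbb E\nabla F(f_\lambda),u\rangle_K=\sum_k\int h_k(f_\lambda)\,u\,w_kp\,dx-\int f_\rho\,u\,w_0p\,dx.$$

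If every $w_k$ is replaced by $p$, the right side becomes $\int(f_\lambda-f_\rho)u\,d\nu$. This equals $-\lambda\langle f_\lambda,u\rangle_K$ by the definition of $f_\lambda$. By Lemmas 1 and 2, the replacement changes the value by at most

$$\sum_k\|\psi_k\|_\infty\|w_k-p\|_2\|u\|_\nu\le C\lambda^r\|u\|_\nu\sum_ke_k.$$

This proves (4.1).

Now write $B_k=B_k(f_\lambda(x)+u(x);x)$. Then $\sum_kB_k=u^2/2$. Also $B_k\le2^{k+1}|u|$ for $k<\ell$, and $B_\ell\le\|u\|_K|u|$. Lemma 1 and (2.3) give

$$\bar{\mathcal B}(f_\lambda+u)\ge\tfrac12\|u\|_\nu^2-C\|u\|_\nu\big(\lambda^r+\sqrt\lambda\,\|u\|_K\big),$$

and (4.2) follows from Young's inequality. $\square$

## 5. Lower bound estimate

We use Assouad's lemma in the following form; see [18, Chapter 2].

**Lemma 3.** *Let $G_1,\dots,G_D$ be nonoverlapping cubes. For $\theta\in\{\pm1\}^D$, let $P_\theta$ be a law of the data and let $t_\theta$ be a function equal to $t+\theta_lt_l$ on $G_l$. Suppose that $\operatorname{TV}(P_\theta,P_{\theta'})\le1/2$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then every estimator $\tilde f$ satisfies*

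$$\max_\theta\mathbb E_\theta\sum_l\int_{G_l}(\tilde f-t_\theta)^2dx\ge\frac12\sum_l\int_{G_l}t_l^2\,dx.$$

*Proof.* Average over $\theta$ and pair the vectors that differ in coordinate $l$. Then use $(v-t_l)^2+(v+t_l)^2\ge2t_l^2$ and $\int\min\{dP_\theta,dP_{\theta'}\}\ge1/2$. $\square$

Each $P_\theta$ below is a mixture of sampling laws from $\mathcal P_K$ that share the same $f_{\mathcal H}$. We also use the squared Hellinger distance $\mathrm H^2$. It is jointly convex, is subadditive over products, and satisfies $\operatorname{TV}\le\mathrm H$.

Fix disjoint closed cubes $G,G'$ in the interior of $X$. Fix a Lipschitz density $p_0$ that equals a constant $p_*>0$ on $G$ and whose support lies in the interior of $X$ and avoids $G'$. Labels take the values $\pm1$, so $\rho$ is determined by $p$ and $f_\rho$.

Let $\varphi\ne0$ be a Lipschitz function on the unit cube with $|\varphi|\le1$. We require it to vanish on the boundary and to be odd under reflection in a central hyperplane parallel to a face. Its rescaled copy $\varphi_Q$ on a cube $Q$, extended by zero, satisfies

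$$\int\varphi_Q=\int|\varphi_Q|\varphi_Q=0,\qquad\int\varphi_Q^2=c_\varphi|Q|.$$

For nonoverlapping cubes of side $\varrho$, the sums $\sum_Q\pm\varphi_Q$ and $\sum_Q|\varphi_Q|$ have $\tau$-Hölder seminorm at most $C\varrho^{-\tau}$. We always multiply them by at most $C\varrho^\tau$. All our densities are supported in a fixed compact subset of the interior of $X$, so they satisfy Assumption 1 when $c_p$ is large enough. In each proof, $\epsilon_0>0$ is a small constant chosen last.

For the first two bounds, divide $G$ into $D$ equal cubes $G_l$, where $D$ is a $d$th power. Let $G_l^\circ$ be the concentric cube of half the side. Take continuous functions $0\le\chi_l\le1$, translates of one another, with $\chi_l=1$ on $G_l^\circ$ and $\chi_l=0$ off the interior of $G_l$. Put

$$K(x,t)=\sum_l\chi_l(x)\chi_l(t).$$

If $p_*/2\le p\le2p_*$ on $G$, each $\chi_l$ is an eigenfunction of $L_K$ with eigenvalue $\|\chi_l\|_\nu^2\asymp1/D$. Hence $f_{\mathcal H}=a\sum_l\theta_l\chi_l$ satisfies Assumption 2 when $0<a\le cD^{-r}$. For this family, Lemma 3 yields a lower bound $ca^2$.

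The first bound is classical [5], and we include it for completeness.

**Proposition 4.** *For all $m$ and $n$, we have $\mathcal R(m,n)\ge cm^{-2r/(2r+1)}$.*

*Proof.* Take $D\asymp m^{1/(2r+1)}$, $a=\epsilon_0D^{-r}$, $p=p_0$ and $f_\rho=a\sum_l\theta_l\chi_l$. Neighboring laws satisfy $\mathrm H^2\le Cma^2/D\le C\epsilon_0^2$, so Lemma 3 applies. $\square$

In the remaining two bounds we may therefore assume that $m$ is large.

**Proposition 5.** *We have $\mathcal R(m,n)\ge c(mN)^{-2r/(1+2r+rs)}$.*

*Proof.* Unless $N\le m^{rs/(2r+1)}$, this follows from Proposition 4. Since $N\ge m$, we may assume $rs\ge2r+1$. Put

$$\epsilon=(mN)^{-r/(1+2r+rs)},\qquad D\asymp\epsilon^{-1/r},\qquad b=\epsilon_0\epsilon.$$

Divide each $G_l^\circ$ into equal cells $Q$ of side $\varrho\asymp\epsilon^{1/\tau}$ and volume $v\asymp\epsilon^s$. This is possible because $rs\ge1$. Given signs $\xi_Q$, define on each cell $Q\subset G_l$

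$$p=p_*(1+b\theta_l\xi_Q\varphi_Q),\qquad pf_\rho=\tfrac14p_*\xi_Q\varphi_Q.\tag{5.1}$$

Outside the cells, put $p=p_0$ and $f_\rho=0$. For $b\le1/2$ we have $|f_\rho|\le1/2$, and

$$\int f_\rho\chi_l\,d\nu=\tfrac14p_*^2c_\varphi|G_l^\circ|\,b\theta_l,\qquad\|\chi_l\|_\nu^2=p_*^2\Big(\int\chi_l^2+b^2c_\varphi|G_l^\circ|\Big).$$

Thus $f_{\mathcal H}=a\sum_l\theta_l\chi_l$, where $a\asymp b$ does not depend on the signs. Assumption 2 holds for small $\epsilon_0$.

Let $P_\theta$ be the law of the data when the $\xi_Q$ are independent and uniform. Every cell has mass $p_*v$. The allocation of observations to cells therefore has the same law for all signs, and given this allocation, different cells are independent. Relative to the uniform law, an observation in $Q$ has conditional density

$$1+\xi_Q\varphi_Q(x)(b\theta_l+y/4)\quad\text{if labeled},\qquad1+\xi_Q\varphi_Q(x)\,b\theta_l\quad\text{if unlabeled}.$$

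Suppose that $Q$ contains $N_Q$ observations, of which $m_Q$ are labeled. If $N_Q\le1$, averaging over $\xi_Q$ removes the dependence on $\theta_l$. If $m_Q=0$, the substitution $\xi_Q\mapsto-\xi_Q$ shows the same. In all other cases, convexity and subadditivity bound the squared Hellinger distance between the two conditional laws by

$$CN_Qb^2\le2Cm_Q(N_Q-1)b^2.$$

Now $\mathbb E[m_Q(N_Q-1)]=m(N-1)p_*^2v^2$, and $G_l$ contains at most $C/(Dv)$ cells. Neighboring laws therefore satisfy

$$\mathrm H^2(P_\theta,P_{\theta'})\le\frac{Cb^2mNv}D\le C\epsilon_0^2\,mN\epsilon^{2+s+1/r}=C\epsilon_0^2.$$

Lemma 3 gives the lower bound $c\epsilon^2$. $\square$

The third term has a different origin. A region of very low density can determine the projection on a region of high density, even when $f_\rho$ is known.

**Proposition 6.** *We have $\mathcal R(m,n)\ge cN^{-8r/(2+s)}$.*

*Proof.* Divide $G'$ into equal cells $Q$ of side $\varrho\asymp N^{-2/(2\tau+d)}$. Put $b=\epsilon_0\varrho^\tau$ and $a=\epsilon_0b^{2r}$. For $\theta\in\{0,1\}$ and signs $\xi_Q$, let

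$$p=(1-\alpha b)p_0+b\sum_Q\big(|\varphi_Q|+\theta\xi_Q\varphi_Q\big),\qquad\alpha=|G'|\int|\varphi|.$$

This is a probability density. Fix continuous functions $\chi_1,\chi_2$ with values in $[0,1]$ such that $\chi_1\neq0$ is supported in $G$, while $\chi_2$ equals $1$ on $G'$ and vanishes on the support of $p_0$. Set

$$\chi=b\chi_1+\chi_2,\qquad K(x,t)=\chi(x)\chi(t),\qquad f_\rho=a\chi_1.$$

Put $\beta_1=(1-\alpha b)^2p_*^2\int\chi_1^2$ and $\beta_2=c_\varphi|G'|$, both of order one. Then

$$\|\chi\|_\nu^2=b^2\big(\beta_1+(1+\theta)\beta_2\big),\qquad\int f_\rho\chi\,d\nu=ab\beta_1.$$

The only nonzero eigenvalue of $L_K$ is $\|\chi\|_\nu^2\ge\beta_2b^2$, and $\|f_{\mathcal H}\|_\nu\le\|f_\rho\|_\nu\le Ca$. So Assumption 2 holds for small $\epsilon_0$. On $G$,

$$f_{\mathcal H}=\frac{a\beta_1}{\beta_1+(1+\theta)\beta_2}\,\chi_1.$$

The two projections therefore differ by at least $ca$ in $L^2(G,dx)$.

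Average over independent uniform signs $\xi_Q$. The mass of each cell is at most $b\varrho^d$ and does not depend on $\theta$ or the signs. Given the allocation to cells, the two laws coincide unless some cell contains at least two observations. This event has probability at most

$$N^2\sum_Q(b\varrho^d)^2\le CN^2b^2\varrho^d\le C\epsilon_0^2.$$

Apply Lemma 3 with $D=1$. Since $p\ge p_*/2$ on $G$, we obtain the lower bound $ca^2\asymp\varrho^{4r\tau}\asymp N^{-8r/(2+s)}$. $\square$

## 6. Learning rates and conclusion

**Proof of Theorem 1.** The lower bound follows from Propositions 4–6, since the maximum of three terms is at least a third of their sum.

For bounded $m$, the zero estimator gives the upper bound, because $\|f_{\mathcal H}\|_\nu^2\le c_p$. For large $m$, keep at most $\lfloor m^{1+s}\rfloor$ inputs. If any are discarded, the first term of (1.2) dominates both before and after, so the order of $\mathcal E$ is unchanged.

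Suppose first that $s(1-2r)\ne4r$. Let $\hat f$ be given by (2.1), and put $u=\hat f-f_\lambda$ and $\zeta=\nabla F(f_\lambda)-\mathbb E\nabla F(f_\lambda)$. Deleting the pairs that contain $i$ changes $\nabla F(f_\lambda)$ by at most $\gamma_i(f_\lambda)$ in norm. The Efron–Stein inequality, applied in each coordinate, therefore gives $\mathbb E\|\zeta\|_K^2\le\Gamma$.

Comparing the objective at $\hat f$ and at $f_\lambda$, and using (4.1), we find

$$\mathcal B(\hat f)+\frac\lambda2\|u\|_K^2\le-\langle\nabla F(f_\lambda)+\lambda f_\lambda,u\rangle_K\le\|\zeta\|_K\|u\|_K+C\lambda^r\|u\|_\nu.$$

By Young's inequality and Proposition 1,

$$\mathbb E\mathcal B(\hat f)+\frac\lambda4\mathbb E\|u\|_K^2\le C\lambda^{2r}+C\lambda^r\,\mathbb E\|u\|_\nu.$$

Combining this with Proposition 2 and (4.2) gives

$$\mathbb E\|u\|_\nu^2\le C\lambda^{2r}+C\lambda^r\big(\mathbb E\|u\|_\nu^2\big)^{1/2}.$$

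The left side is finite because $\|\hat f\|_K$ is bounded. Hence $\mathbb E\|u\|_\nu^2\le C\lambda^{2r}$, and by (2.4),

$$\mathbb E\|\hat f-f_{\mathcal H}\|_\nu^2\le C\lambda^{2r}=CA^{2r}\mathcal E.\tag{6.1}$$

If $s(1-2r)=4r$, take $e_k=1/(\ell+1)$ instead. Then (2.3) still holds. The bounds for $\Gamma$ and $M$ obtained from (3.1) and (3.2) acquire a factor at most $(\ell+1)^{s+2}\le C(\log2m)^{s+2}$. By (2.2), replacing $A$ with $A(\log2m)^{s+2}$ absorbs this factor. The rest of the proof is unchanged, and (6.1) gives the stated bound since $2r<1$. $\square$

**Proof of Theorem 2.** For $r\ge1/2$ we have $\ell=0$, so part (i) is (6.1).

For part (ii), use the distributions (5.1) with $D=1$, cells of volume $v\asymp\epsilon_0/N$ and side $\varrho$, and $b=\varrho^\tau$. For $K\equiv1$, the projection is the constant $a\theta$, where $a\asymp b$ does not depend on the signs. Both assumptions hold for large $N$. The output of (1.1) is the constant $U/S$, where

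$$U=\frac1{mN}\sum_{i\le m}\sum_{j\le N}W_\sigma(x_i,x_j)y_i,\qquad S=\lambda+\frac1{mN}\sum_{i\le m}\sum_{j\le N}W_\sigma(x_i,x_j).$$

Take expectations also over independent uniform signs $\theta$ and $\xi_Q$, and put $T=1+\lambda+(N\sigma^d)^{-1}$.

The diagonal terms of $S$ contribute at least $c_0/(N\sigma^d)$. The off-diagonal terms have mean at least $c$, because $p\ge p_*/2$ on $G$ and $\sigma\le1$. Hence $\mathbb ES\ge cT$. Conditioning on $x_i$ gives $\mathbb E\big(N^{-1}\sum_jW_\sigma(x_i,x_j)\big)^2\le C\big(1+(N\sigma^d)^{-1}\big)^2$, and so $\mathbb ES^2\le CT^2$.

In $\mathbb E[\theta U]$, averaging over the $\xi_Q$ removes the diagonal terms and all pairs that do not lie in a common cell. Therefore

$$\mathbb E[\theta U]\le Cb\sum_Q\iint_{Q\times Q}W_\sigma(x,t)\,dx\,dt\le Cbv\sigma^{-d}\le C\epsilon_0bT.$$

For small $\epsilon_0$ it follows that

$$\mathbb E\big[(a-\theta U/S)S\big]=a\,\mathbb ES-\mathbb E[\theta U]\ge cbT.$$

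The Cauchy–Schwarz inequality gives $\mathbb E(U/S-a\theta)^2\ge cb^2\asymp N^{-2/s}$. Since $\nu(X)\ge c$, this proves (ii). $\square$

The three terms of (1.2) have separate causes. The first comes from label noise. The second reflects the number of close pairs containing a labeled point, which is why the product $mN$ appears. The third reflects the number of close pairs of any kind in a region of low density. It already occurs for kernels of rank one, so a bound on the dimension of the hypothesis space cannot remove it.

The results have three limitations. The kernels in Propositions 4–6 depend on the sample sizes, as the definition of $\mathcal R$ permits. Our parameter choices require knowledge of $r$ and $\tau$. Finally, Propositions 5 and 6 use misspecification. For the subclass with $f_{\mathcal H}=f_\rho$, the upper bound remains valid and is sharp when the first term dominates (outside the exceptional case), but we do not claim that it is sharp otherwise.

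## References

[1] M. Azizyan, A. Singh, L. Wasserman, Density-sensitive semisupervised inference, Ann. Statist. 41 (2013) 751–771.

[2] P.J. Bickel, Y. Ritov, Estimating integrated squared density derivatives: sharp best order of convergence estimates, Sankhyā Ser. A 50 (1988) 381–393.

[3] L. Birgé, P. Massart, Estimation of integral functionals of a density, Ann. Statist. 23 (1995) 11–29.

[4] O. Bousquet, A. Elisseeff, Stability and generalization, J. Mach. Learn. Res. 2 (2002) 499–526.

[5] A. Caponnetto, E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. 7 (2007) 331–368.

[6] D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris, M. Filippone, When is importance weighting correction needed for covariate shift adaptation?, arXiv:2303.04020, 2023.

[7] C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, R. Urner, When can unlabeled data improve the learning rate?, in: COLT, 2019.

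[8] P. Hall, J.S. Marron, Estimation of integrated squared density derivatives, Statist. Probab. Lett. 6 (1987) 109–115.

[9] E.H. Kennedy, S. Balakrishnan, J.M. Robins, L. Wasserman, Minimax rates for heterogeneous causal effect estimation, Ann. Statist. 52 (2024) 793–816.

[10] R.-R. Liu, J. Fan, L. Shi, Z.-C. Guo, Unbounded density ratio estimation and its application to covariate shift adaptation, arXiv:2603.29725, 2026.

[11] S.-G. Lv, Y.-L. Feng, Semi-supervised learning with the help of Parzen windows, J. Math. Anal. Appl. 386 (2012) 205–212.

[12] C. Ma, R. Pathak, M.J. Wainwright, Optimally tackling covariate shift in RKHS-based nonparametric regression, Ann. Statist. 51 (2023) 738–761.

[13] A. McClean, S. Balakrishnan, E.H. Kennedy, L. Wasserman, Double cross-fit doubly robust estimators: beyond series regression, arXiv:2403.15175, 2024.

[14] J.L. Powell, J.H. Stock, T.M. Stoker, Semiparametric estimation of index coefficients, Econometrica 57 (1989) 1403–1430.

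[15] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart, Semiparametric minimax rates, Electron. J. Stat. 3 (2009) 1305–1321.

[16] H. Shimodaira, Improving predictive inference under covariate shift by weighting the log-likelihood function, J. Statist. Plann. Inference 90 (2000) 227–244.

[17] S. Smale, D.X. Zhou, Learning theory estimates via integral operators and their approximations, Constr. Approx. 26 (2007) 153–172.

[18] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[19] T. Zhang, Leave-one-out bounds for kernel methods, Neural Comput. 15 (2003) 1397–1437.
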